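# Sharp Risk Bounds for Misspecification-Averse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which risks can be achieved under the constrained multiplier criterion of Andrews, Li, and Shang (2026), where misspecification pays a Kullback–Leibler penalty and must preserve the first $M$ moments of a sample average. We strengthen their local asymptotic minimax theorem by accounting for rare, non-local misspecification. For consistent estimators, squared error and $M=2$, the new bound can exceed theirs by an arbitrarily large factor. In smooth i.i.d. models with $M=2$, we find the exact limit of the global minimax risk at all but at most one value of the penalty. When the penalty exceeds that value, we characterize all attainable continuous risk bounds, and show that for $M\ge4$ the original bound is attained uniformly over the parameter space.

## 1 Introduction

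A researcher may trust a few moment conditions implied by a model and still doubt its likelihood. How the two sources of information should be combined depends on how estimators are ranked. One tradition takes the worst case over a neighborhood of the model (Huber, 1964; Bonhomme and Weidner, 2022). Another charges a Kullback–Leibler (KL) penalty for departures from it (Hansen and Sargent, 2001).

Andrews, Li, and Shang (2026), henceforth ALS, axiomatize a criterion with both features. Departures pay a KL penalty with weight $\lambda$, and must leave the first $M$ moments of a sample average unchanged. Their Theorem 2 bounds the local asymptotic minimax (LAM) risk from below by the value of a Gaussian problem. Plug-in rules reach this bound under a high-level assumption that certain exponential moments converge. This leaves open whether the bound can be reached in a given model, and what the best risk is when it cannot.

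Our first contribution is a sharper LAM theorem. The Gaussian bound is an infimum over rules and Lagrange multipliers. We show, under the same hypotheses, that an estimator's behavior far from the base parameter restricts the multipliers. In the treatment effect example of ALS, with squared error and $M=2$, this raises the bound for every consistent estimator by a factor that can be arbitrarily large.

Our second contribution is a matching theory of attainment for smooth i.i.d. models, with no assumption on the exponential moments of any estimator. It applies whenever $\lambda$ exceeds a threshold $\lambda_c$, which is zero if the moments strongly identify the target. For $M=2$, and for $M=3$ with bounded moment functions, a continuous risk bound is attainable exactly when the multipliers at different parameter values satisfy an explicit compatibility condition. This gives the limit of the global minimax risk, which is infinite for $\lambda<\lambda_c$. For $M\ge4$, one sequence of estimators attains the ALS bound uniformly in the parameter. Under squared error the Gaussian problem has the same value for all $M\ge2$ (ALS, Proposition 9), so the gain from trusting fourth moments cannot be seen in that problem.

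The closest earlier work concerns the case without moment constraints. Adusumilli (2026) shows that efficient rules remain locally optimal there. Merhav (2011, 2017) studies exponential moments of estimation error and their phase transitions, and his 2017 bound for unbiased estimators changes measure to a distant parameter value, as we do. Puhalskii and Spokoiny (1998) develop minimax theory on the large deviation scale, and one component of our estimator follows their approach. The new feature here is that moment constraints link the large deviation and Gaussian scales, so that both enter one finite limiting constant.

Section 2 defines the criterion. Section 3 gives the lower bound, and Section 4 characterizes attainable risks and constructs optimal rules. Proofs are in Appendix A.

## 2 Constrained Multiplier Risk

The data $X^n=(X_1,\dots,X_n)$ take values in a Polish space and have model distribution $Q_{n,\theta}$, where $\theta\in\Theta\subseteq\mathbb R^p$. The target is $\kappa(\theta)\in\mathbb R^d$. The trusted moment function $\psi(\theta,X_i)\in\mathbb R^k$ has mean zero under $Q_{n,\theta}$. Set
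$$Y_{n,\theta}=n^{-1/2}\sum_{i=1}^n\psi(\theta,X_i).$$
Let $\mathcal P^M_{n,\theta}$ contain the laws $P$ with $\mathrm{KL}(P\|Q_{n,\theta})<\infty$ under which $Y_{n,\theta}$ has the same moments up to order $M$ as under $Q_{n,\theta}$. For $\lambda>0$, the risk of a rule $\delta$ is
$$R_n(\delta,\theta)=\sup_{P\in\mathcal P^M_{n,\theta}}\Big\{E_P\,\ell\big(\sqrt n(\delta(X^n)-\kappa(\theta))\big)-\lambda\,\mathrm{KL}(P\|Q_{n,\theta})\Big\}.\tag{1}$$
The preference axiomatized by ALS ranks rules by $\sup_\theta R_n(\delta,\theta)$. We maintain their condition on the loss throughout.

**Assumption 1.** The loss $\ell:\mathbb R^d\to[0,\infty)$ is convex, and $\ell(u)\to\infty$ as $|u|\to\infty$.

By convexity we need only consider non-randomized rules. The local risk of a sequence $(\delta_n)$ at an interior point is
$$\underline R(\theta)=\sup_{J\subset\mathbb R^p\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in J}R_n(\delta_n,\theta+h/\sqrt n).$$
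Define $\overline R(\theta)$ in the same way with $\limsup$. Li (2026) compares these two indices and gives an axiomatic case for the second.

**Example: Average Treatment Effects.** We use the two-team experiment of ALS. Unit $i$ is handled by the trusted team ($C_i=1$) with probability $\pi_1\in(0,1)$, and otherwise $C_i=0$. Treatment $D_i$ is an independent fair coin. The binary outcome $O_i$ has mean $\mu_{D_i}$ in either team. The parameter $\theta=(\mu_0,\mu_1)$ lies in a square $[\epsilon,1-\epsilon]^2$ with $\epsilon$ small, the target is $\mu_1-\mu_0$, and $\ell(u)=u^2$. The trusted moments are
$$\psi(\theta,X_i)=\big((O_i-\mu_0)(1-D_i)C_i,\ (O_i-\mu_1)D_iC_i,\ (D_i-\tfrac12)C_i,\ C_i-\pi_1\big)'.\qquad\triangle$$

## 3 Asymptotic Risk Bounds

We first recall the Gaussian bound and then strengthen it.

### 3.1 The Gaussian Bound

Fix an interior point $\theta_0$ and write $\theta_{n,h}=\theta_0+h/\sqrt n$. The next assumption lists the properties used in the proof of Theorem 2 of ALS. It allows dependent data.

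**Assumption 2.** The target has derivative $K$ at $\theta_0$. For every $h$, under $Q_{n,\theta_0}$,
$$\log\frac{dQ_{n,\theta_{n,h}}}{dQ_{n,\theta_0}}=h'S_n-\tfrac12h'Ih+o_p(1),\qquad Y_{n,\theta_{n,h}}=Y_{n,\theta_0}+\Psi h+o_p(1),$$
$$\begin{pmatrix}S_n\\Y_{n,\theta_0}\end{pmatrix}\Rightarrow\begin{pmatrix}S\\Y\end{pmatrix}\sim N\left(0,\begin{pmatrix}I&-\Psi'\\-\Psi&\Omega\end{pmatrix}\right),$$
with $I$ and $\Omega$ nonsingular. The moments of $Y_{n,\theta_{n,h}}$ under $Q_{n,\theta_{n,h}}$ converge up to order $M$ to those of $Y$.

The vectors $X=I^{-1}S$ and $Z=Y+\Psi X$ are independent. An *equivariant rule* is a variable $u=KX+\gamma(Z)$ with $\gamma$ measurable. Let $\mathcal W_M$ be the polynomials on $\mathbb R^k$ of degree at most $M$. For $w\in\mathcal W_M$, put
$$G^\lambda_{\theta_0}(u,w)=E\,w(Y)+\lambda\log E\exp\Big\{\frac{\ell(u)-w(Y)}{\lambda}\Big\},\qquad v_M(\theta_0)=\inf_{u,w}G^\lambda_{\theta_0}(u,w).$$
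The coefficients of $w$ are the multipliers on the moment constraints. The function $G$ is jointly convex in $(u,w)$ and nonincreasing in $\lambda$. We drop indices when they are clear.

**Proposition 1** (ALS, Theorems 2 and 3). *Under Assumptions 1 and 2, every sequence of rules has $\underline R(\theta_0)\ge v_M(\theta_0)$.*

### 3.2 A Sharper LAM Theorem

For intuition, suppose that with probability $1/n$ the whole sample is drawn from a distant distribution. On that event the squared loss, the log likelihood ratio and $|Y_{n,\theta}|^2$ are all of order $n$. The event therefore contributes at order one to the risk, the penalty and the second moment constraint, although it has no effect on any limit distribution.

**Definition 1.** A triple $(a,D,m)$ is a *remote alternative* for $(\delta_n)$ at $\theta_0$ if there are laws $F_n$ such that, for every $h$, we have $F_n\ll Q_{n,\theta_{n,h}}$ for large $n$ and, in $F_n$-probability,
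$$\delta_n\to a,\qquad \frac1n\log\frac{dF_n}{dQ_{n,\theta_{n,h}}}\to D,\qquad n^{-1/2}Y_{n,\theta_{n,h}}\to m.$$

Let $w^{[j]}$ be the homogeneous part of $w$ of degree $j$, and let $\ell_j(u)=\liminf_{t\to\infty,\,\tilde u\to u}t^{-j}\ell(t\tilde u)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $j=\max\{M,2\}$. Every sequence of rules satisfies*
$$\underline R(\theta_0)\ \ge\ \inf_{u}\ \inf_{w\in\mathcal W^*}G_{\theta_0}(u,w),$$
*where $\mathcal W^*$ consists of the $w\in\mathcal W_M$ such that, for every remote alternative $(a,D,m)$,*
$$\ell_j(a-\kappa(\theta_0))\le w^{[j]}(m)+\lambda D\,1\{j=2\}.\tag{2}$$

Dropping (2) gives Proposition 1. To evaluate the improvement, we solve the Gaussian problem with $M\in\{2,3\}$ for every convex loss. For a $k\times k$ matrix $\Lambda\succeq0$, let $\alpha_1,\dots,\alpha_k$ be the eigenvalues of $\Omega^{1/2}\Lambda\Omega^{1/2}$. With $\xi$ standard normal in $\mathbb R^p$, define
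$$B=I+\tfrac2\lambda\Psi'\Lambda\Psi,\qquad\varphi(\alpha)=\alpha-\tfrac\lambda2\log(1+2\alpha/\lambda),$$
$$g^\lambda_{\theta_0}(\Lambda)=\sum_{i=1}^k\varphi(\alpha_i)+\min_{b\in\mathbb R^d}\lambda\log E\exp\big\{\ell(b+KB^{-1/2}\xi)/\lambda\big\}.\tag{3}$$
Under squared error, the last term is $-\frac\lambda2\log\det(\mathrm{Id}-2KB^{-1}K'/\lambda)$ if this matrix is positive definite, and is infinite otherwise.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) For $w(y)=y'\Lambda y$ with $\Lambda\succeq0$, we have $\min_uG(u,w)=g(\Lambda)$. The minimum is attained by $u=KB^{-1}(S-2\Psi'\Lambda Y/\lambda)+b$ for some constant $b$.*

*(b) If $w\in\mathcal W_3$ has quadratic part $y'\Lambda y$, with $\Lambda$ any symmetric matrix, and $G(u,w)<\infty$, then some positive semidefinite $\Lambda^+\succeq\Lambda$ has $g(\Lambda^+)\le G(u,w)$. Hence $v_2=v_3=\min_{\Lambda\succeq0}g(\Lambda)$.*

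The remaining results concern i.i.d. models.

**Assumption 3.** The set $\Theta$ is compact and convex with nonempty interior, and $\kappa$ is $C^1$. We have $Q_{n,\theta}=Q_\theta^n$, where the $Q_\theta$ are distinct and have positive densities $q_\theta$. As functions of $\theta$, $\log q_\theta(x)$ is $C^3$ and $\psi(\theta,x)$ is $C^2$. These derivatives, and $\psi$ itself, are bounded in norm by a function $H(x)$ with $\sup_\theta E_\theta e^{c_0H}<\infty$ for some $c_0>0$. The Fisher information $I_\theta$ and $\Omega_\theta=\mathrm{Var}_\theta\,\psi(\theta,X_1)$ are nonsingular.

Write $D_\theta(F)=\mathrm{KL}(F\|Q_\theta)$ and $m_\theta(F)=E_F\psi(\theta,X_1)$. Let $\mathcal F$ be the set of laws with $D_\theta(F)<\infty$. By Lemma 3 in the appendix, this set does not depend on $\theta$, and $m_\theta$ is finite on it.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold and $M=2$. If $\delta_n\to\kappa(t)$ in $Q_t^n$-probability at every interior $t$, then $\underline R(\theta_0)$ is at least the infimum of $g_{\theta_0}(\Lambda)$ over the $\Lambda\succeq0$ that satisfy*
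$$\ell_2(\kappa(t)-\kappa(\theta_0))\le\lambda D_{\theta_0}(Q_t)+m_{\theta_0}(Q_t)'\Lambda\,m_{\theta_0}(Q_t)\quad\text{for all interior }t.$$

Consistency is a weak requirement here, since a rule that is inconsistent at $t$ has $\overline R(t)=\infty$.

**Example: Average Treatment Effects, Continued.** Take $\theta_0=(1-\mu,\mu)$ with $\epsilon<\mu<1/2$. The maximum likelihood estimator (MLE) of the target has asymptotic variance $V=4\mu(1-\mu)$. Let $\lambda=4V$. The Gaussian bound satisfies
$$v_2(\theta_0)\le g(0)=2V\log2<1.39\,V.$$
Now take $t=(\mu,1-\mu)$ and $m=m_{\theta_0}(Q_t)=\frac{\pi_1}2(1-2\mu)(-1,1,0,0)'$. The matrix $\Omega$ is diagonal, with first two entries $\pi_1V/8$. Thus
$$\Delta:=\kappa(t)-\kappa(\theta_0)=2(1-2\mu),\qquad D_{\theta_0}(Q_t)=(1-2\mu)\log\frac{1-\mu}\mu,\qquad m'\Omega^{-1}m=\frac{\pi_1\Delta^2}V.$$
The restriction in Corollary 1 reads $m'\Lambda m\ge x_\mu\Delta^2$, where $x_\mu=1-\frac V{1-2\mu}\log\frac{1-\mu}\mu$. Hence $\max_i\alpha_i\ge x_\mu V/\pi_1$. Every term of (3) is nonnegative, so when $M=2$ and $x_\mu>0$, every consistent estimator has
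$$\underline R(\theta_0)\ge V\Big\{\frac{x_\mu}{\pi_1}-2\log\Big(1+\frac{x_\mu}{2\pi_1}\Big)\Big\}.$$
For $\mu=0.01$ and $\pi_1=0.1$ this exceeds $4.89\,V$. Its ratio to the Gaussian bound diverges as $\pi_1\to0$. As $\mu$ and $\pi_1$ both tend to zero, it is equivalent to $V/\pi_1$, the variance obtained from the trusted team alone. In these cases no consistent plug-in version of the optimal Gaussian rule can satisfy the integrability condition (Assumption 4) of ALS. $\triangle$

## 4 Optimal Decision Rules

Consistency determines an estimator's limit on samples from the model. To obtain an exact bound, we must consider samples from every $F\in\mathcal F$. We restrict attention to losses of at most quadratic growth.

**Assumption 4.** The limit $\lim_{t\to\infty}t^{-2}\ell(tu)$ exists and is finite for all $u$. It is either positive for all $u\ne0$ or identically zero.

By convexity the convergence is locally uniform, and the limit is $\ell_2$. The first case includes squared and asymmetric squared error. The second includes absolute, check and Huber loss. Assumptions 1, 3 and 4 are maintained in this section, and $M\ge2$.

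### 4.1 Compatible Multipliers

**Definition 2.** For $M\in\{2,3\}$, a *schedule* is a family of polynomials
$$\Pi_\theta(m)=m'\Lambda_\theta m+\chi_\theta(m),\qquad\theta\in\Theta,$$
where $\Lambda_\theta\succeq0$ and $\chi_\theta$ is a cubic form, equal to zero if $M=2$. The schedule is *$\lambda$-compatible* if for each $F\in\mathcal F$ there is an action $a(F)$ with
$$\ell_2(a(F)-\kappa(\theta))\le\lambda D_\theta(F)+\Pi_\theta(m_\theta(F))\quad\text{for all }\theta\in\Theta.\tag{4}$$

Compatibility reflects the fact that an estimator must answer a sample from $F$ with one action, whichever $\theta$ is true. No regularity in $\theta$ is imposed. Define
$$\bar v_M(\lambda)=\inf_{\Pi\ \lambda\text{-compatible}}\ \sup_{\theta\in\Theta}g^\lambda_\theta(\Lambda_\theta),\qquad\lambda_c=\inf\{\lambda>0:\bar v_2(\lambda)<\infty\}.$$
Since $\bar v_2$ is nonincreasing, it is finite for all $\lambda>\lambda_c$.

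**Proposition 3.** *The threshold $\lambda_c$ is finite. It is zero if $\ell_2\equiv0$, or if for some $C$,*
$$|\kappa(\theta)-\kappa(t)|\le C\big(|m_\theta(F)|+|m_t(F)|\big)\quad\text{for all }\theta,t\in\Theta,\ F\in\mathcal F.\tag{5}$$

### 4.2 Attainable Risks

**Theorem 2.** *Let $M\in\{2,3\}$ and let $r:\Theta\to\mathbb R$ be continuous. Consider the following statements.*

*(a) Some sequence of rules has $\limsup_n\sup_{\theta\in\Theta}\{R_n(\delta_n,\theta)-r(\theta)\}\le0$.*

*(b) Some sequence of rules has $\overline R(\theta)\le r(\theta)$ at every interior $\theta$.*

*(c) Some $\lambda$-compatible schedule has $g^\lambda_\theta(\Lambda_\theta)\le r(\theta)$ for all $\theta\in\Theta$.*

*Then (a) implies (b), and (b) implies (c). If $\lambda>\lambda_c$, and $\psi$ is bounded in the case $M=3$, the three statements are equivalent.*

With a fourth moment constraint, or with subquadratic loss, remote alternatives have no first-order cost.

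**Theorem 3.** *Suppose $\lambda>\lambda_c$ and either $M\ge4$ or $\ell_2\equiv0$. Then $v_M$ is finite and continuous on $\Theta$, and some sequence of rules has*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\{R_n(\delta_n,\theta)-v_M(\theta)\}\le0.$$

These theorems give the limiting value of the axiomatized criterion itself.

**Corollary 2.** *If $\lambda\ne\lambda_c$, and either $M=2$, or $M=3$ and $\psi$ is bounded, then*
$$\lim_{n\to\infty}\ \inf_\delta\ \sup_{\theta\in\Theta}R_n(\delta,\theta)=\bar v_M(\lambda).$$
*This limit is finite for $\lambda>\lambda_c$ and infinite for $\lambda<\lambda_c$. Under the conditions of Theorem 3, the limit is $\max_\theta v_M(\theta)$.*

We do not settle attainment at $\lambda=\lambda_c$, for $M=3$ with unbounded $\psi$ and $\ell_2\not\equiv0$, or for $M\ge4$ with $\lambda<\lambda_c$. The first and last cases cannot occur under (5).

**Example: Average Treatment Effects, Continued.** Condition (5) holds. If $|m_\theta(F)|>\pi_1/6$, it follows from boundedness of $\kappa$. Otherwise the last two moments give $F(D_i=j,C_i=1)\ge\pi_1/4$ for $j=0,1$, so $|m_\theta(F)-m_t(F)|\ge\pi_1|\theta-t|/4$. Our results therefore cover every $\lambda>0$ and $M\ge2$ in this model. At the values used above, local risk below $1.39\,V$ is attained with $M=4$, while every consistent estimator has local risk above $4.89\,V$ with $M=2$. $\triangle$

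The gap can also appear in the global minimax risk. The next example adds a trusted measurement to a phase model of the kind considered by Merhav (2017).

**Example: Phase Estimation.** Let $\Theta=[0,2\pi]$ and $X_i=(U_i,W_i)$, with independent components $U_i\sim N(\theta,\omega)$ and $W_i\sim N((\cos\theta,\sin\theta)',\mathrm{Id})$. Take $\psi=U_i-\theta$, $\kappa(\theta)=\theta$, squared error, $\lambda=4$, $\omega\ge3$ and $M=2$. Condition (5) holds, and at every $\theta$,
$$g(x)=x\omega-2\log\Big(1+\frac{x\omega}2\Big)-2\log\Big(1-\frac1{2+2/\omega+x}\Big).$$
Let $x_0=1-2/\omega$. Since $D_\theta(F)\ge m_\theta(F)^2/(2\omega)$, the constant schedule $x_0$ is compatible, with $a(F)=E_FU_i$.

Conversely, let $F$ be Gaussian with the model's covariance, $E_FU_i=\pi$ and $E_FW_i=(1,0)'$. Then (4) at $\theta=0$ and $\theta=2\pi$ forces $\max\{\Lambda_0,\Lambda_{2\pi}\}\ge x_0$. The function $g$ is convex and $g'(x_0)=\omega-7/3>0$. Hence
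$$\lim_{n\to\infty}\inf_\delta\sup_\theta R_n(\delta,\theta)=g(x_0)=\omega-2-2\log(\omega/3).$$
This is unbounded in $\omega$, whereas the Gaussian bound is at most $g(0)<2\log2$ at every $\theta$. $\triangle$

### 4.3 Feasible, Asymptotically Optimal Rules

Our rules combine a one-step estimator with a safeguard. Fix $\lambda_0<\lambda$ and a continuous $\lambda_0$-compatible schedule with $g^{\lambda_0}_\theta(\Lambda_\theta)<\infty$ for all $\theta$. We take $\chi\equiv0$ unless $M=3$, $\psi$ is bounded and $\ell_2\not\equiv0$.

Let $\hat\theta$ be the MLE, $s_\theta=\partial_\theta\log q_\theta$, and $S_{n,\theta}=n^{-1/2}\sum_is_\theta(X_i)$. With all matrices evaluated at $\theta$, put
$$\hat h_\theta(s,y)=\Big(I+\tfrac2{\lambda_0}\Psi'\Lambda\Psi\Big)^{-1}\Big(s-\tfrac2{\lambda_0}\Psi'\Lambda y\Big),\qquad u_{\theta,f}(s,y)=K\hat h_\theta(s,y)+f(y+\Psi I^{-1}s).$$
Given functions $f_\theta:\mathbb R^k\to\mathbb R^d$, the one-step estimator is
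$$\delta_n^{\rm loc}=\kappa(\hat\theta)+n^{-1/2}u_{\hat\theta,f_{\hat\theta}}(S_{n,\hat\theta},Y_{n,\hat\theta}).$$

If $\ell_2\equiv0$, the safeguard is $\tilde\delta_n=\kappa(\hat\theta)$. Otherwise, fix a closed ball $\mathcal A$ about the origin so large that $\ell_2(a-\kappa(\theta))\ge\ell_2(-\kappa(\theta))$ for all $a\notin\mathcal A$ and all $\theta$. We may then always take $a(F)\in\mathcal A$ in (4). With $\mathbb P_n$ the empirical distribution, choose measurably
$$\tilde\delta_n\in\arg\min_{a\in\mathcal A}\max_{t\in\Theta}\big\{\ell_2(a-\kappa(t))-\Pi_t(m_t(\mathbb P_n))+\lambda_0\mathbb P_n\log q_t\big\}.$$
The final rule is
$$\delta_n=\begin{cases}\delta_n^{\rm loc}&\text{if }|\delta_n^{\rm loc}-\tilde\delta_n|\le\varepsilon,\\ \tilde\delta_n&\text{otherwise.}\end{cases}\tag{6}$$

Call a pair $(f,w)$ *regular at $\theta$* if $f$ is bounded and continuous, $w\in\mathcal W_M$, and $w(y)\ge y'\Lambda_\theta y+\eta|y|^2-C$ for some $\eta>0$ and $C<\infty$.

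**Proposition 4.** *Let $r$ be continuous. Suppose that at each $\theta$ some regular pair has $G^\lambda_\theta(u_{\theta,f}(S,Y),w)<r(\theta)$. Then $(f_\theta)$ and $\varepsilon>0$ can be chosen so that the rule (6) satisfies $\limsup_n\sup_\theta\{R_n(\delta_n,\theta)-r(\theta)\}\le0$.*

The rules in Theorems 2 and 3 are obtained from rules of this form by averaging and diagonalization.

## A Proofs

Positive constants $c,C$ may change from line to line. We often use the entropy inequality $E_Pf-\mathrm{KL}(P\|Q)\le\log E_Qe^f$.

### A.1 Auxiliary Results

The first lemma is Proposition 5 of ALS, with attainment of the minimum added. The second isolates a compactness argument from their Appendix B.

**Lemma 1.** *With expectations under $Q_{n,\theta}$ and $L=\ell(\sqrt n(\delta-\kappa(\theta)))$,*
$$R_n(\delta,\theta)=\min_{w\in\mathcal W_M}\Big\{Ew(Y_{n,\theta})+\lambda\log Ee^{[L-w(Y_{n,\theta})]/\lambda}\Big\}.$$

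*Proof.* The entropy inequality gives "$\le$". Suppose $R=R_n(\delta,\theta)<\infty$. Write $Q=Q_{n,\theta}$ and let $W$ collect the centered monomials in $Y_{n,\theta}$ of degree at most $M$. Let $\phi(z)$ be the supremum of $E_PL-\lambda\mathrm{KL}(P\|Q)$ over laws $P$ with bounded density $dP/dQ$ and $E_PW=z$.

This function is concave, and $\phi(0)\le R$. Zero is in the relative interior of its domain, because $(1+\epsilon)Q-\epsilon P$ is a probability law for small $\epsilon$. So $\phi$ has a supergradient $\beta$ at zero, and $E_P(L-\beta'W)-\lambda\mathrm{KL}(P\|Q)\le R$ for all $P$ with bounded density. Take $dP/dQ\propto e^{(L-\beta'W)/\lambda}1\{|L-\beta'W|\le N\}$ and let $N\to\infty$. ∎

**Lemma 2.** *Suppose $Y_j\Rightarrow Y\sim N(0,\Omega)$ with $\Omega$ nonsingular, and the moments up to order $M$ converge. If $w_j\in\mathcal W_M$, $Ew_j(Y_j)=0$ and $\sup_jEe^{-w_j(Y_j)/\lambda}<\infty$, then $(w_j)$ is bounded.*

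*Proof.* Otherwise, along a subsequence, $\|w_j\|\to\infty$ and $w_j/\|w_j\|\to w\ne0$ with $Ew(Y)=0$. Then $w<-2c$ on some open ball, and $w_j<-c\|w_j\|$ there for large $j$. The ball has positive limiting probability, a contradiction. ∎

**Lemma 3.** *Under Assumption 3, the following hold with constants uniform in $\theta$.*

*(a) The matrices $I,\Psi,\Omega,K$ are continuous in $\theta$, where $\Psi_\theta=E_\theta\partial_\theta\psi$. If $\theta_n\to\theta$, then $(S_{n,\theta_n},Y_{n,\theta_n})$ converges under $Q^n_{\theta_n}$ to $(S,Y)$, in law and with all moments. Assumption 2 holds at every interior point.*

*(b) For any laws $\mu,\nu$ with $D=\mathrm{KL}(\nu\|\mu)$ and any $f$ with $E_\mu e^{c|f|}\le C$, we have $|E_\nu f-E_\mu f|\le C'(\sqrt D+D)$. The left side is $o(\sqrt D)$ as $D+\mathrm{Var}_\mu f\to0$. In particular, $D_t(F)$ and $m_t(F)$ are Lipschitz in $t$ with constant $E_FH\le C(1+D_\theta(F))$.*

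*(c) We have $c|\theta-t|\le\|Q_\theta-Q_t\|_{TV}\le C|\theta-t|$. If $t$ minimizes $D_t(F)$, then $|\theta-t|^2\le CD_\theta(F)$.*

*(d) Every $m$ in a fixed ball about zero equals $m_\theta(F)$ for some $F$ with $D_\theta(F)\le1$.*

*(e) Let $A_{n,\theta}(\rho)$ be the event that $|\hat\theta-\theta|\le\rho$ and that the sample means of $s_\theta$, $\partial_\theta s_\theta$, $\psi(\theta,\cdot)$, $\partial_\theta\psi(\theta,\cdot)$ and $H$ are within $\rho$ of their $Q_\theta$-means. Then $Q^n_\theta(A_{n,\theta}(\rho)^c)\le C_\rho e^{-c_\rho n}$.*

*(f) For each $\beta<1$ and all small $\rho$, $E_\theta[\exp\{\frac\beta2S_{n,\theta}'I_\theta^{-1}S_{n,\theta}\};|S_{n,\theta}|\le\rho\sqrt n]\le C$.*

*Proof.* (a) Integrating along a segment gives $\int|q_\theta-q_t|H^j\le|\theta-t|\sup_{\tilde\theta} E_{\tilde\theta}H^{j+1}$ for each $j\ge0$. This yields continuity and the upper bound in (c), and justifies differentiating expectations to obtain the information identities. The rest follows from Taylor's theorem and the central limit theorem, since all moments of $H$ are bounded.

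(b) For centered $f$ and small $|v|$, Taylor's theorem gives
$$\log E_\mu e^{vf}\le\tfrac12v^2\mathrm{Var}_\mu f+C|v|^3.\tag{7}$$
The entropy inequality then gives $|E_\nu f|\le D/v+v\,\mathrm{Var}_\mu f/2+Cv^2$ for small $v>0$. Take $v=\min\{\sqrt D,c\}$ for the first claim, and $v=N\sqrt D$ with $N$ arbitrarily large for the second.

(c) If the lower bound failed along a sequence of pairs, then by compactness and distinctness of the $Q_\theta$ both members would converge along a subsequence to one point $\theta$. Fatou's lemma would give $E_\theta|e's_\theta|=0$ for a unit vector $e$, contrary to nonsingularity. The last claim follows from Pinsker's inequality and the triangle inequality.

(d) Let $\phi$ be $\psi(\theta,\cdot)1\{H\le N\}$, centered under $Q_\theta$. For large $N$, $E_\theta\psi\phi'\succeq\Omega_\theta/2$. Take $dF=(1+v'\phi)\,dQ_\theta$ with $v$ small.

(e) The sample means are controlled by (7) and Chernoff's bound. By (c), $E_\theta\log(q_t/q_\theta)\le-c\rho^2$ when $|t-\theta|\ge\rho$. The corresponding sample mean is Lipschitz in $t$ with constant $\mathbb P_nH$. Chernoff's bound on a finite net of values $t$ therefore controls $\hat\theta$.

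(f) Fix $\beta<\beta'<1$. Applying (7) along a fine net of directions gives $Q_\theta^n(|I_\theta^{-1/2}S_{n,\theta}|\ge x)\le Ce^{-\beta'x^2/2}$ for $0\le x\le c\sqrt n$. Integrate this bound. ∎

### A.2 Proofs for Results in Section 3

We will need limits at uncountably many parameter values at once, so we take them along a free ultrafilter $\mathcal U$ on $\mathbb N$. Along $\mathcal U$, bounded finite-dimensional sequences and tight sequences of laws converge. Any finite collection of such limits is realized along an ordinary subsequence.

The next lemma adapts the fixed point proof of the Hunt–Stein theorem (see Le Cam, 1986) so as to keep track of the multipliers. Write $T_{n,h}=\sqrt n(\delta_n-\kappa(\theta_{n,h}))$.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold and $\lim_{\mathcal U}R_n(\delta_n,\theta_{n,h})\le R<\infty$ for all $h\in\mathbb Q^p$. Let $w_{n,h}$ be a minimizer in Lemma 1 at $\theta_{n,h}$, centered to have mean zero. Then the limits $w_h=\lim_{\mathcal U}w_{n,h}$ exist and form a bounded set. Some $w$ in their closed convex hull and some equivariant $u$ satisfy $G(u,w)\le R$.*

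*Proof.* The limits exist by Lemma 2, and $Ew_h(Y)=0$. Since $E\ell(T_{n,0})\le R_n(\delta_n,\theta_0)$, the law of $(T_{n,0},S_n,Y_{n,\theta_0})$ converges along $\mathcal U$ to that of some $(T,S,Y)$. Assumption 1 gives $\ell(u)\ge c|u|-C$, so $T$ is integrable. A change of measure and the portmanteau theorem give
$$E\Big[e^{[\ell(T-Kh)-w_h(Y+\Psi h)]/\lambda}\,e^{h'S-h'Ih/2}\Big]\le e^{R/\lambda}.$$
By Jensen's inequality we may replace $T$ by $u_0(X,Z)=E[T\mid X,Z]$. The likelihood ratio shifts $X$ by $h$ and leaves $Z$ unchanged. Define
$$\Gamma(u,\zeta)=Ee^{[\ell(u)-\zeta]/\lambda},\qquad(\tau_hu)(x,z)=u(x+h,z)-Kh.$$
We have shown that $\Gamma(\tau_hu_0,w_h(Y))\le e^{R/\lambda}$ for all rational $h$. By Lemma 2, the closed convex hull $\mathcal V$ of the $w_h$ is compact.

The functional $\Gamma$ on $L^2\times L^2$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. Let $\mathcal K$ be the set of $u(X,Z)$ with $\Gamma(u,w(Y))\le e^{R/\lambda}$ for some $w\in\mathcal V$. This set is bounded in $L^2$, because
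$$c|u|\le C+[\ell(u)-w(Y)]_++|w(Y)|\quad\text{and}\quad x_+^2\le2e^x.\tag{8}$$
So $\mathcal K$ is convex and weakly compact.

Let $\mathcal K_0=\{u:\tau_hu\in\mathcal K\text{ for all }h\in\mathbb Q^p\}$, which contains $u_0$. On $\mathcal K$, the weak topology is determined by bounded test functions $\phi$ with compact support. For such $\phi$, the map $u\mapsto E[\phi\,\tau_hu]$ is weakly continuous by a change of variables. Hence $\mathcal K_0$ is convex and weakly compact, and the $\tau_h$ are commuting continuous affine maps of $\mathcal K_0$ into itself.

By the Markov–Kakutani theorem, such a family has a common fixed point $u$. Then $u(x,z)-Kx$ is invariant almost everywhere under rational shifts of $x$, so it equals some $\gamma(z)$ almost everywhere. Since $u\in\mathcal K$, the result follows. ∎

**Proof of Theorem 1.** Assume $R=\underline R(\theta_0)<\infty$. Choose finite sets $J_i\uparrow\mathbb Q^p$ and $n_i\uparrow\infty$ with $\max_{h\in J_i}R_{n_i}(\delta_{n_i},\theta_{n_i,h})\le R+1/i$. Apply Lemma 4 with an ultrafilter containing $\{n_i\}$.

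Fix a rational $h$ and laws $F_n\ll Q_{n,\theta_{n,h}}$. For $n$ in a set belonging to $\mathcal U$, the variable
$$e^{[\ell(T_{n,h})-w_{n,h}(Y_{n,\theta_{n,h}})]/\lambda}\Big/\frac{dF_n}{dQ_{n,\theta_{n,h}}}$$
has $F_n$-mean at most $e^{(R+1)/\lambda}$. By Markov's inequality, with $F_n$-probability at least $1-C/n$,
$$\ell(T_{n,h})\le w_{n,h}(Y_{n,\theta_{n,h}})+\lambda\log\frac{dF_n}{dQ_{n,\theta_{n,h}}}+\lambda\log n.\tag{9}$$
For a remote alternative, divide by $n^{j/2}$ and take the limit along $\mathcal U$. This shows that $w_h$ satisfies (2). The set $\mathcal W^*$ is closed and convex, so it contains the polynomial $w$ of Lemma 4. ∎

**Proof of Proposition 2.** Let $w\in\mathcal W_3$ have quadratic part $y'\Lambda y$ and satisfy $Ee^{-w(Y)/\lambda}<\infty$. This holds in both (a) and (b). The cubic part of $w$ must vanish, since otherwise it is negative on an open cone.

Tilt the law of $(X,Z)$ by $e^{-w(Z-\Psi X)/\lambda}$. Under the tilted law, $X$ given $Z$ is Gaussian with precision $B=I+2\Psi'\Lambda\Psi/\lambda$, which is positive definite by integrability. Minimizing over $\gamma(Z)$ conditionally on $Z$ gives
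$$\min_uG(u,w)=Ew(Y)+\lambda\log Ee^{-w(Y)/\lambda}+e(B),\tag{10}$$
where $e(B)$ is the last term in (3). The minimum over $b$ there is attained by Fatou's lemma, since by Jensen's inequality the objective is at least $\ell(b)$.

In suitable standard normal coordinates $\zeta$, we have $w(Y)=\text{const}+\sum_i(\alpha_i\zeta_i^2+b_i\zeta_i)$ with $\alpha_i>-\lambda/2$. The first two terms of (10) sum to
$$\sum_i\Big\{\varphi(\alpha_i)+\frac{b_i^2}{2(\lambda+2\alpha_i)}\Big\}.$$
When $w(y)=y'\Lambda y$, the tilted conditional mean of $X$ is $2B^{-1}\Psi'\Lambda Z/\lambda$. Subtracting it from $X$ gives $B^{-1}(S-2\Psi'\Lambda Y/\lambda)$, which proves (a).

For (b), set each $b_i$ and each negative $\alpha_i$ to zero, and call the resulting matrix $\Lambda^+$. The displayed sum does not rise, since $\varphi\ge0=\varphi(0)$. The matrix $B$ increases, so $e(B)$ does not rise either, by Jensen's inequality. Finally, $g$ attains its minimum because it is lower semicontinuous and coercive; see Lemma 5. ∎

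**Proof of Corollary 1.** By consistency and the law of large numbers, $F_n=Q_t^n$ yields the remote alternative $(\kappa(t),D_{\theta_0}(Q_t),m_{\theta_0}(Q_t))$. Apply Theorem 1 and Proposition 2(b), noting that (2) is preserved when $\Lambda$ increases. ∎

### A.3 Proofs for Results in Section 4

We begin with two lemmas. Note that $\ell_2$ is convex and homogeneous of degree two, and that for every $\eta>0$,
$$|\ell(u)-\ell_2(u)|\le\eta|u|^2+C_\eta,\qquad|\ell_2(u)-\ell_2(\tilde u)|\le C(|u|+|\tilde u|)|u-\tilde u|.\tag{11}$$
If $\ell_2\equiv0$, every schedule with $\chi\equiv0$ is compatible. In that case we discard cubic terms when constructing rules.

**Lemma 5.** *The function $g^\lambda_\theta(\Lambda)$ is convex in $\Lambda$, nonincreasing in $\lambda$, and lower semicontinuous in $(\theta,\Lambda)$. It tends to infinity with $\|\Lambda\|$, uniformly in $\theta$. If $g^\lambda_\theta(\Lambda)<\infty$, then*
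$$\ell_2(Kh)\le\tfrac\lambda2h'Ih+h'\Psi'\Lambda\Psi h\quad\text{for all }h,\tag{12}$$
*and $g^{\lambda'}$ is continuous at $(\theta,\Lambda)$ for every $\lambda'>\lambda$.*

*Proof.* Convexity and monotonicity are inherited from $G$ through Proposition 2(a). Coercivity comes from the first term of (3). Along a sequence on which $g$ is bounded, the minimizers $b$ are bounded, so Fatou's lemma gives lower semicontinuity. If (12) failed, the Gaussian integral in (3) would diverge on an open cone. Given (12), the integrand for $\lambda'>\lambda$, including the Gaussian density, is at most $Ce^{-c|\xi|^2}$ near $(\theta,\Lambda)$ for each fixed $b$. Dominated convergence gives upper semicontinuity. ∎

The lower bound will produce a schedule with no regularity in $\theta$, whereas the rule (6) needs a continuous one. The next lemma closes this gap.

**Lemma 6.** *Let $r$ be continuous. Suppose a schedule satisfies (4) and $g^\lambda_\theta(\Lambda_\theta)\le r(\theta)$ for all interior $\theta$.*

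*(a) A bounded Borel schedule satisfies both conditions on all of $\Theta$.*

*(b) If $\chi\equiv0$ or $\psi$ is bounded, then for each $\lambda'>\lambda$ and $\epsilon>0$ there is a continuous $\lambda'$-compatible schedule with $g_\theta^{\lambda'}(\Lambda_\theta)\le r(\theta)+\epsilon$.*

*In both parts, the property $\chi\equiv0$ can be preserved.*

*Proof.* (a) Hold $a(\cdot)$ fixed. Consider the set of $(\theta,\Lambda,\chi)$ such that $\Lambda\succeq0$, $g_\theta^\lambda(\Lambda)\le r(\theta)$, and (4) holds at $\theta$ for all $F$. Impose $\chi=0$ if the original schedule has that form. This set is closed by Lemmas 3(b) and 5, and $\Lambda$ is bounded on it. The right side of (4) is nonnegative and $\chi$ is odd, so Lemma 3(d) gives
$$\|\chi\|\le C(1+\|\Lambda\|).\tag{13}$$
The set is therefore compact. Its projection contains the interior of $\Theta$, and hence all of $\Theta$. The lexicographic minimum of each section is a Borel selection.

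(b) Start from this selection. For $\tau\in(0,1)$ and $b\in\Theta$, write $\theta^b=(1-\tau)\theta+\tau b$. Define
$$\bar\Pi_\theta=\frac1{\mathrm{vol}(\Theta)}\int_\Theta\Pi_{\theta^b}\,db.$$
This schedule is continuous, since it convolves a bounded function with an integrable one.

*Step 1: the risk bound.* For small $\tau$, we have $g^{\lambda'}_\theta(\Lambda_{\theta^b})\le r(\theta)+\epsilon$ for all $\theta$ and $b$. Otherwise there are violations with $\tau\to0$ along which $(\theta,\Lambda_{\theta^b})$ converges. At the limit, $g^\lambda\le r$ by lower semicontinuity. So $g^{\lambda'}$ is continuous and at most $r$ there, a contradiction. By convexity the bound passes to $\bar\Pi$.

*Step 2: reduction to a fixed $b$.* It remains to prove compatibility, and we may assume $\ell_2\not\equiv0$. By the minimax theorem and compactness of $\mathcal A$, a schedule is $\lambda'$-compatible if and only if
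$$\min_{a\in\mathcal A}\int\ell_2(a-\kappa(\theta))\,d\varpi(\theta)\le\int\big\{\lambda'D_\theta(F)+\Pi_\theta(m_\theta(F))\big\}\,d\varpi(\theta)$$
for every $F\in\mathcal F$ and every finitely supported probability $\varpi$. This condition survives averaging over schedules. It is thus enough to show, for small $\tau$ and all $b$, that $\theta\mapsto\Pi_{\theta^b}$ is $\lambda'$-compatible.

*Step 3: moving $F$ with the parameter.* Fix $L<\infty$ and $\eta\in(0,1)$. Given $F$, let $t$ minimize $D_t(F)$. We claim that if $\tau$ is small, uniformly in $F$ and $b$, there is $F^*\in\mathcal F$ with the following property. Whenever $J=D_\theta(F)\le L$,
$$\begin{gathered}D_{\theta^b}(F^*)\le(1+\eta)J,\qquad|m_{\theta^b}(F^*)-m_\theta(F)|\le\eta\sqrt J,\\|\kappa(\theta^b)-\kappa(t^b)-\kappa(\theta)+\kappa(t)|\le\eta\sqrt J.\end{gathered}\tag{14}$$
Put $D=D_t(F)\le J$. Lemma 3(c) gives $|\theta-t|\le C\sqrt J$. The third inequality then follows from uniform continuity of the derivative of $\kappa$.

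First suppose $D<\rho$. In this case $o(1)$ denotes a term that vanishes uniformly as $\rho+\tau\to0$. Let $\mu$ be a coupling of $X_1\sim Q_t$ and $X_1^*\sim Q_{t^b}$ with $\mu(X_1\ne X_1^*)\le C\tau$. Set $d\nu=(dF/dQ_t)(X_1)\,d\mu$, and let $F^*$ be the law of $X_1^*$ under $\nu$. Then $\mathrm{KL}(\nu\|\mu)=D$, and $D_{t^b}(F^*)\le D$ by data processing. Define
$$e_\theta=\psi(\theta^b,X_1^*)-\psi(\theta,X_1),\qquad d_\theta=\log q_{\theta^b}(X_1^*)-\log q_\theta(X_1).$$
For all $\theta$, the quantities $e_\theta$, $\partial e_\theta$, $\partial d_\theta$ and $\partial^2d_\theta$ are bounded by
$$U=\big(H(X_1)+H(X_1^*)\big)\big(C\tau+1\{X_1\ne X_1^*\}\big).$$
We have $E_\mu U^2=o(1)$, and hence $E_\nu U=o(1)$ by Lemma 3(b). Both $e_t$ and $\partial d_t=(1-\tau)s_{t^b}(X_1^*)-s_t(X_1)$ have $\mu$-mean zero. By Lemma 3(b), their $\nu$-means are $o(1)\sqrt D$. Taylor's theorem now gives
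$$|m_{\theta^b}(F^*)-m_\theta(F)|=|E_\nu e_\theta|\le o(1)\big(\sqrt D+|\theta-t|\big),$$
$$D_{\theta^b}(F^*)-J=D_{t^b}(F^*)-D-E_\nu(d_\theta-d_t)\le o(1)\big(\sqrt D\,|\theta-t|+|\theta-t|^2\big).$$
We can therefore fix $\rho$ so that (14) holds in this case for all small $\tau$.

If instead $D\ge\rho$, take $F^*=F$. By Lemma 3(b), replacing $\theta$ by $\theta^b$ changes $D_\theta(F)$ and $m_\theta(F)$ by at most $C\tau(1+L)$. Since $J\ge\rho$, (14) again holds for small $\tau$.

*Step 4: the action.* Put $a^*=a(F^*)-\kappa(t^b)+\kappa(t)$, which lies in a fixed bounded set. We must show
$$\ell_2(a^*-\kappa(\theta))\le\lambda'J+\Pi_{\theta^b}(m_\theta(F)).$$
The last term is bounded below, because $\chi\equiv0$ or $\psi$ is bounded. We can thus fix $L$, independently of $\eta$ and $\tau$, so that the inequality is automatic for $J>L$.

For $J\le L$, Lemma 3(b) gives $|m_\theta(F)|\le C\sqrt J$. Applying (4) to $(F^*,\theta^b)$ and using (14),
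$$\ell_2(a(F^*)-\kappa(\theta^b))\le(\lambda+C\eta)J+\Pi_{\theta^b}(m_\theta(F))\le CJ.$$
Hence $|a(F^*)-\kappa(\theta^b)|\le C\sqrt J$. By (11) and (14), replacing this vector by $a^*-\kappa(\theta)$ adds at most $C\eta J$ to the left side. Choose $\eta$ so small that the total coefficient on $J$ is at most $\lambda'$. ∎

**Proof of Proposition 3.** Let $t$ minimize $D_t(F)$ and take $a(F)=\kappa(t)$. By Lemma 3(c), the zero schedule is compatible for large $\lambda$. By (11), $g_\theta^\lambda(0)$ is bounded for large $\lambda$. If $\ell_2\equiv0$, both statements hold for every $\lambda>0$.

Under (5), let $t$ minimize $|m_t(F)|$ instead. Then $|\kappa(t)-\kappa(\theta)|\le2C|m_\theta(F)|$, so $\Lambda=N\,\mathrm{Id}$ is compatible for large $N$. Taking $F=Q_\theta$ and $t\to\theta$ in (5) gives $|Kh|\le C|\Psi h|$ at interior points, and by continuity everywhere. For any $\lambda$ and large $N$, we then have $\ell(Kh)\le C+\frac\lambda4h'Bh$. So $g^\lambda_\theta(N\,\mathrm{Id})$ is bounded. ∎

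**Proof of Proposition 4.**

*Step 1: the safeguard.* We show that
$$\sup_\theta E_\theta\exp\Big\{\frac n{\lambda_0}\big[\ell_2(\tilde\delta_n-\kappa(\theta))-\Pi_\theta(m_\theta(\mathbb P_n))\big]\Big\}\le e^{o(n)}.\tag{15}$$
This is immediate if $\ell_2\equiv0$. Otherwise the integrand is at most $e^{Cn}$, so for large $L$ the event $\{\mathbb P_nH>L\}$ contributes at most one.

Fix $\theta_*\in\Theta$, put $l_t=\log(q_t/q_{\theta_*})$, and define
$$\Phi(F)=\min_{a\in\mathcal A}\max_{t\in\Theta}\{\ell_2(a-\kappa(t))-\Pi_t(m_t(F))+\lambda_0E_Fl_t\}.$$
After a change of measure to $Q_{\theta_*}^n$, the definition of $\tilde\delta_n$ bounds the rest of the expectation by $E_{\theta_*}[e^{n\Phi(\mathbb P_n)/\lambda_0};\mathbb P_nH\le L]$. Compatibility says that $\Phi(F)\le\lambda_0D_{\theta_*}(F)$ on $\mathcal F$.

Fix $\eta>0$. On $\{\mathbb P_nH\le L\}$ the objective is equicontinuous in $t$. Restricting $t$ to a fine finite net $(t_i)$ therefore lowers $\Phi(\mathbb P_n)$ by at most $\eta$. The restricted value has the form $\phi(E_FT)$, where $T=(l_{t_i},\psi(t_i,\cdot))_i$ and $\phi$ is continuous. Moreover,
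$$\phi(z)/\lambda_0\le\iota(z):=\inf\{D_{\theta_*}(F):F\in\mathcal F,\ E_FT=z\}.$$
The function $\iota$ is convex. Its conjugate is $v\mapsto\log E_{\theta_*}e^{v'T}$, by the entropy inequality and the truncated tilts used in Lemma 1. So the Cramér rate function of $T$ is $\iota^{**}$, the lower semicontinuous hull of $\iota$. Since $\phi$ is continuous, $\phi/\lambda_0\le\iota^{**}$.

Cramér's upper bound states that $\limsup_n n^{-1}\log Q_{\theta_*}^n(\mathbb P_nT\in\mathcal C)\le-\inf_{\mathcal C}\iota^{**}$ for compact $\mathcal C$ (Dembo and Zeitouni, 1998). On our event $\mathbb P_nT$ lies in a fixed compact set. Covering this set by small closed balls gives $E_{\theta_*}[e^{n\phi(\mathbb P_nT)/\lambda_0};\mathbb P_nH\le L]\le e^{o(n)}$. As $\eta$ was arbitrary, (15) follows.

*Step 2: a pointwise bound.* The function
$$h\mapsto\lambda_0(h's-\tfrac12h'Ih)-(y+\Psi h)'\Lambda_\theta(y+\Psi h)$$
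is at most $\frac{\lambda_0}2s'I^{-1}s$. Its maximum is attained at $\hat h=\hat h_\theta(s,y)$ and equals $\hat h'(\frac{\lambda_0}2I+\Psi'\Lambda_\theta\Psi)\hat h-y'\Lambda_\theta y$. By (12) at $\lambda_0$,
$$\ell_2(K\hat h)\le\tfrac{\lambda_0}2s'I^{-1}s+y'\Lambda_\theta y.$$
Together with (11), this shows that for each $\eta>0$ and $C_1<\infty$ there are $\eta'>0$ and $C$, uniform in $\theta$, such that
$$\ell(K\hat h+e)\le\tfrac{\lambda_0+\eta}2s'I^{-1}s+y'\Lambda_\theta y+\eta|y|^2+C\quad\text{if }|e|\le C_1+\eta'(|s|+|y|).\tag{16}$$

*Step 3: the choice of $f_\theta$.* A pair that is regular at $\theta$ is regular nearby, with common constants. By (16) with $\eta$ small, the integrand in $G^\lambda_\theta(u_{\theta,f},w)$ is at most $C\exp\{\frac\beta2S'I^{-1}S\}$ for some $\beta<1$. So this value is continuous in $\theta$, by dominated convergence.

Cover $\Theta$ by finitely many relatively open sets, on each of which one pair $(f_i,w_i)$ is regular with common constants and has value below $r$. Take a subordinate continuous partition of unity $(p_i)$, and set $(f_\theta,w_\theta)=\sum_ip_i(\theta)(f_i,w_i)$. By convexity of $G$, for some $\eta_0>0$,
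$$G^\lambda_\theta(u_{\theta,f_\theta},w_\theta)\le r(\theta),\qquad w_\theta(y)\ge y'\Lambda_\theta y+\eta_0|y|^2-C.\tag{17}$$
In Lemma 1 we use the polynomial $\bar w_{n,\theta}=w_\theta+n^{-1/2}\chi_\theta$. Put
$$\mathcal E_n(\delta)=\exp\big\{[\ell(\sqrt n(\delta-\kappa(\theta)))-\bar w_{n,\theta}(Y_{n,\theta})]/\lambda\big\}.$$
Let $A=A_{n,\theta}(\rho)$, and let $A'$ be the event $|\delta_n^{\rm loc}-\tilde\delta_n|>\varepsilon$. Then
$$E_\theta\mathcal E_n(\delta_n)\le E_\theta[\mathcal E_n(\delta_n^{\rm loc});A]+E_\theta[\mathcal E_n(\delta_n);A^c]+E_\theta[\mathcal E_n(\tilde\delta_n);A'].\tag{18}$$
We will choose $\rho$ first and then $\varepsilon$.

*Step 4: the first term of (18).* Put $\bar h=\sqrt n(\hat\theta-\theta)$. On $A$, the average Hessian of the log likelihood is $-I+O(\rho)$ between $\theta$ and $\hat\theta$. Since $\hat\theta$ maximizes the likelihood, $|\bar h|\le C|S_{n,\theta}|$ for small $\rho$. Also,
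$$S_{n,\hat\theta}=S_{n,\theta}-I\bar h+O(\rho|\bar h|),\qquad Y_{n,\hat\theta}=Y_{n,\theta}+\Psi\bar h+O(\rho|\bar h|).$$
Using $\hat h_\theta(s-Ih,y+\Psi h)=\hat h_\theta(s,y)-h$ and uniform continuity of the matrices, we obtain
$$\sqrt n(\delta_n^{\rm loc}-\kappa(\theta))=K\hat h_\theta(S_{n,\theta},Y_{n,\theta})+f_{\hat\theta}(Y_{n,\theta}+\Psi I^{-1}S_{n,\theta}+e_1)+e_2.\tag{19}$$
Here $|e_1|+|e_2|\le\sigma(\rho)(|S_{n,\theta}|+|Y_{n,\theta}|)$, with $\sigma(\rho)\to0$ as $\rho\to0$.

On $A$ we also have $|S_{n,\theta}|\le\rho\sqrt n$ and $n^{-1/2}|\chi_\theta(Y_{n,\theta})|\le C\rho|Y_{n,\theta}|^2$. By (16) and (17), there is $\beta<1$ such that for all small $\rho$,
$$\mathcal E_n(\delta_n^{\rm loc})1_A\le C\exp\{\tfrac\beta2S_{n,\theta}'I^{-1}S_{n,\theta}\}\,1\{|S_{n,\theta}|\le\rho\sqrt n\}.$$
By Lemma 3(f) with a larger exponent, we can fix $\rho$ so that these variables are uniformly integrable over $n$ and $\theta$.

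Now let $\theta_n\to\theta$. Expansion (19) holds for every smaller radius with probability tending to one. Hence $(\sqrt n(\delta_n^{\rm loc}-\kappa(\theta_n)),Y_{n,\theta_n})\Rightarrow(u_{\theta,f_\theta},Y)$. The first term of (18), evaluated at $\theta_n$, converges to $E\exp\{[\ell(u_{\theta,f_\theta})-w_\theta(Y)]/\lambda\}$.

*Step 5: the other two terms.* Take $\varepsilon\le1$. The safeguard is bounded and $|\delta_n-\tilde\delta_n|\le\varepsilon$. By (11) and (17), uniformly in the data and $\theta$,
$$\ell(\sqrt n(\delta_n-\kappa(\theta)))-\bar w_{n,\theta}(Y_{n,\theta})\le n\big[\ell_2(\tilde\delta_n-\kappa(\theta))-\Pi_\theta(m_\theta(\mathbb P_n))\big]+Cn\varepsilon+o(n).$$
The same bound holds for $\tilde\delta_n$ without the term $Cn\varepsilon$. By Hölder's inequality with exponent $\lambda/\lambda_0$ and (15), the last two terms of (18) are at most
$$e^{Cn\varepsilon+o(n)}Q_\theta^n(A^c)^{1-\lambda_0/\lambda}+e^{o(n)}Q_\theta^n(A')^{1-\lambda_0/\lambda}.$$
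By Lemma 3(e), we can fix $\varepsilon$ so small that the first summand vanishes uniformly.

For the second, it suffices to show that $Q_\theta^n(A')$ is exponentially small, uniformly in $\theta$. Work on $A_{n,\theta}(\rho')$ with $\rho'$ small; its complement has exponentially small probability. By (19), $|\delta_n^{\rm loc}-\kappa(\theta)|\le\varepsilon/2$ there for large $n$. If $\ell_2\equiv0$, the same holds for $\tilde\delta_n=\kappa(\hat\theta)$. Otherwise, let $2c=\min_{|u|\ge\varepsilon/2}\ell_2(u)>0$, and take $\rho'$ so small that $\Pi_\theta(m_\theta(\mathbb P_n))\le c$ on this event. By (15) and Markov's inequality, the part of the event where $|\tilde\delta_n-\kappa(\theta)|>\varepsilon/2$ has probability at most $e^{-cn/\lambda_0+o(n)}$.

Finally, $E_{\theta_n}\bar w_{n,\theta_n}(Y_{n,\theta_n})\to Ew_\theta(Y)$. Lemma 1 and (17) now give $\limsup R_n(\delta_n,\theta_n)\le r(\theta)$ whenever $\theta_n\to\theta$. Compactness of $\Theta$ and continuity of $r$ complete the proof. ∎

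**Proof of Theorem 2.** Statement (a) implies (b) by continuity of $r$.

*(b) implies (c).* We use only that, for some free ultrafilter, $\lim_{\mathcal U}R_n(\delta_n,\theta+h/\sqrt n)\le r(\theta)$ for all interior $\theta$ and rational $h$. Apply Lemma 4 at each such $\theta$. For fixed $(\theta,h)$, let $\Lambda_n$ and $\chi_n$ be the quadratic and cubic parts of $w_{n,h}$, and let $\Lambda_{\theta,h}=\lim_{\mathcal U}\Lambda_n$.

Apply (9) with $F_n=F^n$, where $F\in\mathcal F$. By the law of large numbers, with probability tending to one along $\mathcal U$,
$$0\le n^{-1}\ell(T_{n,h})\le\lambda D_\theta(F)+\hat m'\Lambda_n\hat m+\sqrt n\,\chi_n(\hat m)+o_p(1),\tag{20}$$
where $\hat m=m_{\theta+h/\sqrt n}(\mathbb P_n)\to m_\theta(F)$.

The forms $\sqrt n\chi_n$ have a finite limit $\chi_{\theta,h}$ along $\mathcal U$. If not, $\chi_n/\|\chi_n\|$ converges to a nonzero cubic form, which by Lemma 3(d) is negative at some $m_\theta(F)$. The right side of (20) then tends to $-\infty$, which is impossible.

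Let $\Pi_{\theta,h}(m)=m'\Lambda_{\theta,h}m+\chi_{\theta,h}(m)$, and suppose $\ell_2\not\equiv0$. By (11) and (20), for each $\epsilon>0$ the compact set
$$\{a:\ell_2(a-\kappa(\theta))\le\lambda D_\theta(F)+\Pi_{\theta,h}(m_\theta(F))+\epsilon\}$$
contains $\delta_n$ with $F^n$-probability tending to one along $\mathcal U$. For fixed $F$, any finitely many of these sets therefore intersect. By compactness, one point $a(F)$ lies in all of them, as $(\theta,h,\epsilon)$ varies. If $\ell_2\equiv0$, then (20) shows that $a(F)=0$ has this property.

Now fix $\theta$. The pairs $(\Lambda_{\theta,h},\chi_{\theta,h})$ are bounded over $h$, by Lemma 4 and the argument for (13). Their closed convex hull is compact, and each of its elements satisfies (4) at $\theta$. One element $(\Lambda,\chi)$ has $\Lambda$ equal to the quadratic part of the polynomial $w$ of Lemma 4. Replace $\Lambda$ by the matrix $\Lambda^+$ of Proposition 2(b). This preserves (4) and gives $g_\theta^\lambda(\Lambda^+)\le r(\theta)$. Lemma 6(a) then yields (c).

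*(c) implies (a).* Fix $\lambda_1>\lambda_0>\lambda$ and $\epsilon>0$. Lemma 6(b) gives a continuous $\lambda_0$-compatible schedule with $g_\theta^{\lambda_0}(\Lambda_\theta)\le r(\theta)+\epsilon$. At each $\theta$, let $f$ be the constant of Proposition 2(a) for $\lambda_0$, and let $w(y)=y'\Lambda_\theta y+\eta|y|^2$. This pair is regular, and for small $\eta$,
$$G_\theta^{\lambda_1}(u_{\theta,f},w)\le g^{\lambda_0}_\theta(\Lambda_\theta)+\eta\,\mathrm{tr}\,\Omega_\theta<r(\theta)+2\epsilon.$$
Proposition 4 gives rules $\delta_n^1$ whose risk at penalty $\lambda_1$ is at most $r+2\epsilon+o(1)$, uniformly in $\theta$.

Next fix $\lambda_2\in(\lambda_c,\lambda)$. Repeat the construction, starting from a quadratic schedule with bounded $g$ that is compatible at a penalty in $(\lambda_c,\lambda_2)$. This gives rules $\delta_n^2$ whose risk at $\lambda_2$ is at most some $C_2$ for large $n$.

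Write $\lambda=(1-\alpha)\lambda_1+\alpha\lambda_2$. The risk (1) is jointly convex in $(\delta,\lambda)$. So the risk of $(1-\alpha)\delta_n^1+\alpha\delta_n^2$ at $\lambda$ is at most
$$(1-\alpha)(r(\theta)+2\epsilon)+\alpha C_2+o(1),$$
uniformly in $\theta$. As $\lambda_1\downarrow\lambda$ we have $\alpha\to0$, while $C_2$ stays fixed. Letting also $\epsilon\downarrow0$ and taking a diagonal sequence proves (a). ∎

**Proof of Theorem 3.** We first show that $v_M$ is lower semicontinuous. Let $\theta_i\to\theta$ with $v_M(\theta_i)\to R<\infty$. Realize the limit variables as $X^{(i)}=I_{\theta_i}^{-1/2}\xi_1$ and $Z^{(i)}=(\mathrm{Var}_{\theta_i}Z)^{1/2}\xi_2$, for fixed independent standard normal vectors. Take nearly optimal $(\gamma_i,w_i)$ with $w_i$ centered.

By Lemma 2 and (8), along a subsequence $w_i\to w$, and $\gamma_i(Z^{(i)})$ converges weakly in $L^2$ to a function $\zeta$ of $\xi_2$. Weak lower semicontinuity of $\Gamma$ gives $\Gamma(KX+\zeta,w(Y))\le e^{R/\lambda}$. By Jensen's inequality we may replace $\zeta$ by $E[\zeta\mid X,Z]=E[\zeta\mid Z]$. Hence $v_M(\theta)\le R$.

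Suppose $M\ge4$ and fix $\lambda_0\in(\lambda_c,\lambda)$. Lemma 6 supplies a continuous quadratic schedule as required in Section 4.3. We claim that $v_M(\theta)$ is the infimum of $G_\theta^\lambda(u_{\theta,f},w)$ over regular pairs. Such pairs exist, and have finite value by (16).

Take any $(u,w)$ with finite value. Since $u$ is equivariant, $u=u_{\theta,f}$ for a measurable $f$. Let $2j\ge4$ be the largest even integer not exceeding $M$. Finiteness of $Ee^{-w(Y)/\lambda}$ forces $w^{[2j+1]}=0$ and $w^{[2j]}\ge0$. Adding $\eta|y|^{2j}$ to $w$ raises $G$ by at most $\eta E|Y|^{2j}$, and makes $w$ grow at least quartically. The new $w$ satisfies the regularity condition, so by (16) the integrand in $G$ has an integrable envelope over every uniformly bounded class of functions $f$.

Now replace $f$ by $f1\{|f|\le N\}$. The integrand is dominated by the sum of those for $f$ and for $0$, so the value converges as $N\to\infty$. Then approximate the truncated function almost surely by uniformly bounded continuous functions, and apply dominated convergence again. This proves the claim.

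By Step 3 of the proof of Proposition 4, a pair that is regular at $\theta$ remains regular nearby and has continuous value. So $v_M$ is upper semicontinuous, and hence continuous. Apply Proposition 4 with $r=v_M+\epsilon$, and take a diagonal sequence as $\epsilon\downarrow0$.

Finally, suppose $\ell_2\equiv0$ and $M\in\{2,3\}$. Then $g$ is finite at every penalty, so it is continuous by Lemma 5. Thus $v_2=\min_\Lambda g$ is upper semicontinuous, and hence continuous. Every quadratic schedule is compatible, so Theorem 2 applies with $M=2$ and $r=v_2$. The same rules serve for $M=3$, because risk is nonincreasing in $M$ and $v_3=v_2$. ∎

**Proof of Corollary 2.** Let $M\in\{2,3\}$. Suppose the minimax risk is below a constant $r$ along a subsequence. The proof that (b) implies (c), with an ultrafilter containing that subsequence, gives $\bar v_M(\lambda)\le r$. So the lower limit of the minimax risk is at least $\bar v_M(\lambda)$. For $\lambda>\lambda_c$ we have $\bar v_3\le\bar v_2<\infty$, and Theorem 2 with any constant $r>\bar v_M(\lambda)$ gives the matching upper bound.

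For $\lambda<\lambda_c$, we have $\bar v_2(\lambda)=\infty$ by definition. Suppose $\psi$ is bounded and $\bar v_3(\lambda)<\infty$. Some compatible schedule then has bounded $g$, and hence bounded coefficients by Lemma 5 and (13). So $\chi_\theta(m_\theta(F))\le C|m_\theta(F)|^2$, and the quadratic schedule $\Lambda_\theta+C\,\mathrm{Id}$ is compatible. By Proposition 2(a), $g(\Lambda+C\,\mathrm{Id})\le g(\Lambda)+C\,\mathrm{tr}\,\Omega$. This contradicts $\bar v_2(\lambda)=\infty$.

The last assertion follows from Theorem 3, Proposition 1 at interior points, and continuity of $v_M$. ∎
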